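# Without Isotropy, Cyclic Stepsizes Can Invoke Heavier Tails in SGD than Randomized Stepsizes

Claude

*Autonomous unpublished manuscript*

## Abstract

A list of $m$ stepsizes can be used in SGD either cyclically or by i.i.d. sampling. For linear regression with isotropic Gaussian data, Gürbüzbalaban, Hu, Şimşekli and Zhu proved that cycling never gives the heavier tails. We determine how much of this comparison survives for other data. Suppose that i.i.d. sampling gives a tail-index larger than $s>1$. We show that, in the worst case over lists and Gaussian data, the cycle has to be scaled down by a factor
$$\Theta\Big((m/\log m)^{1/\min\{s,4\}}\Big)$$
to guarantee the same. For even $s$, this is also the exact order over all data distributions with finite moments. The constants do not depend on the dimension, the batch-size or the condition number. In the examples behind the lower bound, cyclic SGD diverges almost surely. For the usual triangular schedule, we show that cycling can produce any prescribed positive tail-index while the i.i.d. tail-index is arbitrarily large.

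## 1 Introduction

Linear regression is the stochastic optimization problem $\min_{x\in\mathbb R^d}\frac12\mathbb E[(a^Tx-y)^2]$, where $(a,y)$ is a random data point. Given a stream of i.i.d. samples, stochastic gradient descent (SGD) with batch-size $b$ and stepsizes $t_k$ performs the updates
$$x_k=(I-t_kH_k)x_{k-1}+q_k,\qquad H_k:=\frac1b\sum_{i\in\Omega_k}a_ia_i^T,\quad q_k:=\frac{t_k}{b}\sum_{i\in\Omega_k}a_iy_i,\tag{1}$$
where the $\Omega_k$ are disjoint batches of size $b$. The noise in (1) is multiplicative, so the stationary distribution can have power-law tails even for Gaussian data (Gürbüzbalaban et al., 2021; Hodgkinson & Mahoney, 2021). The exponent of the power law is called the tail-index.

Cyclic stepsizes are common in practice (Smith, 2017), and Gürbüzbalaban et al. (2023) studied their effect on the tail-index. Let $\alpha^{(m)}$ be the tail-index when a list of $m$ stepsizes is repeated cyclically, and let $\alpha$ be the tail-index when the stepsizes are drawn i.i.d. from that list. Their Proposition 2 gives
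$$\alpha\le\alpha^{(m)}\qquad\text{if } a_i\sim\mathcal N(0,\sigma^2I_d).\tag{2}$$
The proof reduces the problem to scalars by spherical symmetry and applies the inequality of arithmetic and geometric means. It does not cover other data, and in two of the three MNIST settings in their Table 1 the estimated indices come in the opposite order.

This leads to a quantitative question. If i.i.d. sampling gives a tail-index above $s$, by what factor must the stepsizes be reduced for cycling to do the same? We call this factor the *price of cycling*. For isotropic Gaussian data it equals one.

**Contributions.** We show that the price of cycling has the order
$$\Lambda_s(m):=(m/\log m)^{1/p},\qquad p:=\min\{s,4\}.$$
For every batch-size, we construct Gaussian data for which $\alpha>s$, while cyclic SGD diverges even after its stepsizes are divided by $c_s\Lambda_s(m)$ (Thm. 1). Conversely, dividing by $C_s\Lambda_s(m)$ restores $\alpha^{(m)}>s$ for all Gaussian data, and restores every even moment up to $s$ for arbitrary data (Thm. 2). Hence the logarithm is necessary, and the exponent stops improving at the fourth moment.

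In Sec. 4, we show that (2) already fails for the triangular schedule on an equally spaced grid, however narrow its range (Prop. 3, Cor. 2). For these schedules we find the exact worst-case price at the variance threshold. For cycles of length two, (2) holds for all data up to an additive error of two (Prop. 4).

## 2 Technical Background and Literature Review

**Tail-indices.** Assumption (A1) is in force throughout, and (A2) is used only where stated.

- **(A1)** The pairs $(a_i,y_i)$ are i.i.d. with finite moments of all orders, and $\Sigma:=\mathbb E[a_ia_i^T]\succ0$.
- **(A2)** $a_i\sim\mathcal N(0,\Sigma)$.

Fix a list $\eta=(\eta_1,\dots,\eta_m)\in(0,\infty)^m$ with $m\ge2$. Let $\Pi_k:=(I-t_kH_k)\cdots(I-t_1H_1)$ and $\Pi_0:=I$. We define
$$h(s):=\lim_{k\to\infty}(\mathbb E\|\Pi_k\|^s)^{1/k},\qquad h^{(m)}(s):=\lim_{k\to\infty}(\mathbb E\|\Pi_{km}\|^s)^{1/k}.$$
In $h$, the $t_k$ are drawn uniformly from the list, independently of each other and of the data. In $h^{(m)}$, they run through the list periodically. The tail-indices are
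$$\alpha(\eta):=\sup\{s>0:h(s)<1\},\qquad \alpha^{(m)}(\eta):=\sup\{s>0:h^{(m)}(s)<1\},$$
with $\sup\emptyset:=0$. By Hölder's inequality, $\alpha(\eta)>s$ if and only if $h(s)<1$, and likewise for $\alpha^{(m)}$.

When positive and finite, these indices are the roots of $h=1$ and $h^{(m)}=1$ used by Gürbüzbalaban et al. (2023). Under non-degeneracy conditions they are the exponents of the stationary power laws (Kesten, 1973; Guivarc'h & Le Page, 2016). Our results use only the definitions above.

**Constant stepsize.** Damek & Mentemeier (2024) analyze the tail-index through irreducible-proximal matrices and obtain formulas under rotational invariance. Jiao & Keller-Ressel (2024) bound the tail-index of a diffusion approximation. Défossez & Bach (2015) and Mulayoff & Michaeli (2024) characterize mean-square stability through the operator $\mathbb E(I-tH_1)^{\otimes2}$, and Ma & Ying (2021) use higher tensor powers. We use the same operators, but we have to control products of them that do not commute.

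**Effects of ordering.** Lebedev & Finogenov (1971) and Agarwal et al. (2021) show that consecutive long Chebyshev steps amplify perturbations, and they construct stable orderings. Katriel (2022) studies how weak coupling makes two periodically forced, separately decaying populations grow. Our example combines these two known mechanisms, with minibatch noise as the coupling. Gaps between cyclic and random orders of data or coordinates are studied by Recht & Ré (2012) and Sun & Ye (2021). To our knowledge, (2) is the only earlier theorem comparing the tail-indices of cyclic and i.i.d. stepsizes.

**Notation.** $H$ denotes an independent copy of $H_1$. For a self-adjoint operator $M$ we write $M[u]:=\langle u,Mu\rangle$. The positive constants $c,C$ may change from line to line. They depend only on $s$ and on parameters fixed in the statement at hand, and never on $m$, $d$, $b$ or the data. *Rescaling* means replacing $(\eta,a_i)$ by $(r\eta,a_i/\sqrt r)$ for some $r>0$, which leaves $\Pi_k$ unchanged.

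## 3 Main Results

**A lower bound on the price of cycling.** For an integer $\nu\ge1$ and $\delta\in(0,1/2]$, consider the model
$$a_i\sim\mathcal N(0,\Sigma),\qquad \Sigma=\frac1\nu\begin{pmatrix}I_{\nu b+1}&0\\0&\delta I_{\nu b+1}\end{pmatrix},\qquad y_i=a_i^Tx_*+\varepsilon_i,\tag{3}$$
with independent noise $\varepsilon_i\sim\mathcal N(0,\sigma^2)$. We say that SGD *diverges* if, for all $\sigma\ge0$ and $x_0\ne x_*$,
$$\liminf_{k\to\infty}k^{-1}\log\|x_k-x_*\|>0\quad\text{almost surely.}$$
Taking $\sigma=0$ shows that a divergent cycle has $h^{(m)}>1$ on $(0,\infty)$, and so $\alpha^{(m)}=0$.

**Proposition 1.** *For every $\kappa\in(0,1]$ there are constants $\nu_0$ and $C_\kappa$ with the following property. Consider (3) with $\nu\ge\nu_0$ and a cycle $(t_1,\dots,t_m)$ with $\delta\sum_kt_k\le1$. If at least $C_\kappa\nu\log(\nu/\delta)$ consecutive stepsizes are at least $2+\kappa$, then cyclic SGD diverges.*

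A burst of long steps amplifies the first block of the error. Minibatch noise copies part of it into the flat second block, where it survives the short steps and seeds the next burst. Under i.i.d. sampling such bursts are rare. This gives our first main result.

**Theorem 1.** *For every $s>1$ there are $c_s>0$ and $m_s$ such that the following holds for all $m\ge m_s$ and $b\ge1$. There exist a model (3) and a list $\eta$ of length $m$, taking two values, such that:*

*(i) $\alpha(\eta)>s$;*

*(ii) cyclic SGD with the stepsizes $\eta/\Gamma$ diverges for every $1\le\Gamma\le c_s\Lambda_s(m)$.*

The example has condition number $m$, and its dimension is $O(b)$ when $s\le4$. For even $m$, the cycle can be written in the up-and-down form $(c_1,\dots,c_K,\dots,c_2)$ of Gürbüzbalaban et al. (2023).

The proof also explains the exponent. A burst consists of about $\nu\log m$ steps of size about $\Gamma$. For $s\ge2$, i.i.d. sampling tolerates these steps if
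$$\Gamma^2\nu\lesssim m/\log m\qquad\text{and}\qquad\Gamma^s\nu^{2-s/2}\lesssim m/\log m.$$
Increasing $\nu$ helps exactly when $s>4$, and the best choice is then $\nu\approx\Gamma^2$.

**A matching upper bound.** The next result shows that no list and no covariance is substantially worse.

**Theorem 2.** *For every $s>1$ there is $C_s$ such that the following holds. Assume $\alpha(\eta)>s$ and $\Gamma\ge C_s\Lambda_s(m)$.*

*(i) If (A2) holds, then $\alpha^{(m)}(\eta/\Gamma)>\max\{s,2\}$.*

*(ii) If $s\ge2$, then $\alpha^{(m)}(\eta/\Gamma)>2\lfloor s/2\rfloor$ for arbitrary data.*

*(iii) If $s<2$ and $\Gamma\ge C_sm^{1/s}$, then $\alpha^{(m)}(\eta/\Gamma)>s$ for arbitrary data.*

Formally, the price of cycling for a class of data is the infimum of all $\Gamma_0\ge1$ such that $\alpha(\eta)>s$ implies $\alpha^{(m)}(\eta/\Gamma)>s$. The implication must hold for all $\Gamma\ge\Gamma_0$, all lists of length $m$, all $d$ and $b$, and all data in the class. Theorems 1 and 2 immediately give its order.

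**Corollary 1.** *For every $s>1$, the price of cycling for Gaussian data lies between $c\Lambda_s(m)$ and $C\Lambda_s(m)$. If $s$ is an even integer, the same holds for the class of all data satisfying (A1).*

In Theorem 2(i)–(ii), many steps of the scaled cycle may still be expanding, and the other steps may contract arbitrarily slowly. Multiplying the norms of the individual steps therefore does not suffice. We use the following deterministic criterion, which involves no lower bound on the spectrum.

**Proposition 2.** *Let $A\succ0$ act on a finite-dimensional Euclidean space, let $r_0>0$, and define $G:=\min\{r_0A,I\}$ by spectral calculus. For $1\le k\le m$, let $T_k=I-t_kA+R_k$ with $R_k$ self-adjoint, and let $\gamma_k\ge0$ satisfy*
$$0<t_k\le r_0,\qquad t_k\|A\|\le\tfrac1{16}+\gamma_k,\qquad \pm R_k\preceq\tfrac12t_kA+\gamma_kG.\tag{4}$$
*Put $S:=\sum_kt_k$ and $Q:=\sum_k\log(1+\gamma_k)$. There is an absolute constant $C_0$ such that, if $\log(S/r_0)\ge C_0(1+Q)$, then $T_m\cdots T_1$ has no eigenvalue in $[1,\infty)$.*

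The proof adapts the hole-filling technique of Widman (1971) to discrete time. It yields a polynomial gain in $S/r_0$, which accounts for the logarithm in $\Lambda_s(m)$.

## 4 Comparisons of Tail-Indices

We now consider the triangular cycle $(c_1,\dots,c_K,\dots,c_2)$ of length $m=2K-2$. The grid is equally spaced from $c_1=(1-\varrho)\hat\eta$ to $c_K=(1+\varrho)\hat\eta$, where $\varrho\in(0,1)$. Let
$$\Gamma_\varrho:=\frac{1+\varrho}{1+\varrho^2/3}\in\Big(1,\frac32\Big).$$

**Proposition 3.** *Fix $\varrho\in(0,1)$ and $\hat\eta>0$.*

*(i) Let $s>1$ and $1\le\Gamma<\Gamma_\varrho$. For all large $K$ and every $b$, there are Gaussian data such that $\alpha(\eta)>s$ and cyclic SGD with the stepsizes $\eta/\Gamma$ diverges.*

*(ii) For every $K\ge2$ and arbitrary data, $\alpha(\eta)>2$ implies $\alpha^{(m)}(\eta/\Gamma)>2$ for all $\Gamma\ge\Gamma_\varrho$.*

Inequality (2) also fails when both indices are positive, and the gap can be arbitrarily large.

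**Corollary 2.** *Fix $\varrho\in(0,1)$, $\hat\eta>0$ and $0<\beta<s$. For all large $K$ and every $b$, there are Gaussian data such that the triangular cycle has $\alpha^{(m)}(\eta)=\beta$ and $\alpha(\eta)>s$.*

The shortest cycles behave differently. The next result is a variant of the two-matrix inequality of arithmetic and geometric means (Bhatia & Kittaneh, 2000).

**Proposition 4.** *Let $m=2$. For arbitrary data and every even $n\ge2$, $\alpha(\eta)>n$ implies $\alpha^{(m)}(\eta)>n$. In particular, $\alpha(\eta)\le\alpha^{(m)}(\eta)+2$.*

## 5 Conclusion

Without isotropy, cycling can give much heavier tails than i.i.d. sampling of the same stepsizes. Restoring the comparison costs a factor of order $(m/\log m)^{1/\min\{s,4\}}$ in the stepsizes. This order is exact for Gaussian data at every $s>1$, and for general data at every even $s$. For general data and other values of $s$, our upper bound loses the logarithm (if $s<2$) or preserves only the even moments below $s$ (if $s>2$). We do not know whether these losses are necessary.

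## A Technical Lemmas

The following lemmas are proved in Sec. B.3. Standard facts are collected in Sec. C.

**Lemma 1.** *In model (3), take one step of size $t$ from $x$. Let $z$ and $z'$ be one of the two blocks of the error before and after the step, and let $\lambda$ be the corresponding eigenvalue of $\Sigma$. Assume $\mathcal R:=\Sigma[x-x_*]+\sigma^2>0$.*

*(i) $\mathbb E\|z'\|^{-1/2}\le C(t^2\lambda\nu\mathcal R)^{-1/4}$.*

*(ii) For every $\epsilon\in(0,1)$ there are $\nu_0$ and $c_0>0$ such that, if $\nu\ge\nu_0$ and $z\ne0$, then*
$$\mathbb E\frac{\|z\|^2}{\|z'\|^2}\le\max\{1+2t\lambda-(1-\epsilon)\omega,\ 1-c_0\},\qquad\omega:=\frac{t^2\lambda\nu\mathcal R}{\|z\|^2}.$$

Let $S_0:=\sum_i\eta_i$. Let $A_j$ be the operator on $(\mathbb R^d)^{\otimes j}$ obtained by summing $\Sigma$ over the $j$ slots, so that $A_2=\Sigma\otimes I+I\otimes\Sigma$.

**Lemma 2.** *Assume $\alpha(\eta)>s\ge2$. Rescale so that $\sum_i\eta_i^2=S_0$, and put $L_j:=\sum_i\eta_i^j/S_0$. Then $S_0\le m$ and $L_j\ge1$ for real $j\ge2$. Moreover:*

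*(i) $\mathbb EH^{\otimes j}\preceq(C/L_j)A_j$ for integers $2\le j\le s$;*

*(ii) $\|\mathbb EH^{\otimes j}\|\le CL_p^{-j/(p-1)}$ for integers $1\le j\le p$;*

*(iii) $t^2\,\mathbb EH^{\otimes2}\preceq tA_2+(Ct^p/L_p)I$ for all $t>0$.*

**Lemma 3.** *Assume $\alpha(\eta)>s$ with $1<s<2$. After a suitable rescaling:*

*(i) $\sum_i\eta_i^s\le CS_0\le Cm$;*

*(ii) every cycle with entries in $(0,1)$ has tail-index larger than $s$;*

*(iii) under (A2), $\|\Sigma\|\le2$ and $\mathbb EH^{\otimes2}\preceq CA_2$.*

## B Technical Proofs

Under (A2), Wick's formula gives
$$\mathbb E[(Hx)(Hx)^T]=(1+\tfrac1b)\Sigma xx^T\Sigma+\tfrac1b\Sigma[x]\,\Sigma.\tag{5}$$

### B.1 Proofs of Results in Section 3

#### Proof of Proposition 1

Write $x_k-x_*=(z_k,w_k)$ in the two blocks. By Lemma 1(i), both blocks are almost surely nonzero for $k\ge1$. After shifting time and conditioning, we may assume that $w_0\ne0$ is deterministic and that $t_1,\dots,t_\ell\ge2+\kappa$, where $\ell\ge C_\kappa\nu\log(\nu/\delta)$.

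We apply Lemma 1(ii) with $\epsilon=\kappa/6$, followed by Jensen's inequality. For the second block this gives, at every step,
$$\mathbb E\|w_k\|^{-1/2}\le(1+2t_k\delta)^{1/4}\,\mathbb E\|w_{k-1}\|^{-1/2}.\tag{6}$$
The product of these factors over a cycle is at most $e^{1/2}$.

For the first block we have $\omega\ge t_k^2/\nu$. Also $(1-\epsilon)t^2-2t\ge\kappa$ whenever $t\ge2+\kappa$. Hence
$$\mathbb E\|z_k\|^{-1/2}\le e^{-c/\nu}\,\mathbb E\|z_{k-1}\|^{-1/2},\qquad 2\le k\le\ell.$$
Lemma 1(i) transfers bounds between the blocks:
$$\mathbb E\|z_1\|^{-1/2}\le C(\nu/\delta)^{1/4}\|w_0\|^{-1/2},\qquad \mathbb E\|w_\ell\|^{-1/2}\le C(\nu/\delta)^{1/4}\,\mathbb E\|z_{\ell-1}\|^{-1/2}.$$
We chain these bounds and use (6) for the remaining steps. If $C_\kappa$ is large enough, then
$$\mathbb E\|w_m\|^{-1/2}\le C(\nu/\delta)^{1/2}e^{-c(\ell-2)/\nu}\|w_0\|^{-1/2}\le\tfrac12\|w_0\|^{-1/2}.$$
By the Markov property and (6), $\mathbb E\|w_k\|^{-1/2}\le C2^{-k/m}\|w_0\|^{-1/2}$ for all $k$. Markov's inequality and the Borel–Cantelli lemma show that $\|w_k\|$ grows exponentially almost surely. $\square$

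#### Proof of Theorem 1

Take $\nu_0$ (an integer) and $C_\kappa$ from Proposition 1 with $\kappa=1$. Put $\Gamma_*:=c_s\Lambda_s(m)$ and $\delta:=1/m$. Let $\nu:=\nu_0$ if $s\le4$, and $\nu:=\lceil\Gamma_*^2\rceil$ if $s>4$. Let $\ell$ be the least odd integer that is at least $2C_\kappa\nu\log m$.

The list consists of $\ell$ entries equal to $\eta_u:=3\Gamma_*$, followed by $m-\ell$ entries equal to a constant $\eta_l\in(0,1/2]$. We will choose first $\eta_l$, then $c_s$, and finally $m_s$.

For large $m$ we have $\Gamma_*\ge1$, $\nu_0\le\nu\le m$, $\ell\le m/2$ and $\sum_i\eta_i\le m$. Proposition 1 then applies to $\eta/\Gamma$ for every $1\le\Gamma\le\Gamma_*$, which proves (ii). For (i), write $\mathcal R:=\Sigma[x]$.

*The case $s\ge2$.* Let $\|x\|=1$, so that $0<\mathcal R\le1/\nu$. By (5),
$$\mathbb E\|Hx\|^2\le(1+\delta+4/\nu)\mathcal R.\tag{7}$$
Lemma 6(b) gives $\mathbb E\|Hx\|^s\le C\mathcal R^{s/2}$. By Lemma 4,
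$$\mathbb E\|x-tHx\|^s\le1-\mathcal R\,\psi(t),\qquad\psi(t):=st-Ct^2-Ct^s\nu^{1-s/2}.$$
Choose $\eta_l$ so small that $\psi(\eta_l)\ge\eta_l$ for all $\nu\ge1$. For both choices of $\nu$,
$$\ell\big(\eta_u^2+\eta_u^s\nu^{1-s/2}\big)\le C\Gamma_*^p\log m=Cc_s^pm.$$
Thus $\sum_i\psi(\eta_i)\ge m(\eta_l/2-Cc_s^p)>0$ for small $c_s$. By compactness of the sphere and Lemma 5, $h(s)<1$.

*The case $1<s<2$.* Write $x=(z,w)$ and let $V(x):=\|z\|^s+\delta^{-s/2}\|w\|^s$. By (5), the two blocks of $Hx$ have mean square norms at most $C\mathcal R$ and $C\delta\mathcal R$. Put $F(x):=\|z\|^s+\delta^{1-s/2}\|w\|^s$. Lemma 4 and Jensen's inequality give
$$\mathbb EV(x-tHx)\le V(x)-\frac{st}{\nu_0}F(x)+Ct^s\mathcal R^{s/2}.$$
Since $1<s<2$, we have $\mathcal R^{s/2}\le\|z\|^s+\delta^{s/2}\|w\|^s\le F(x)$. The right-hand side is therefore at most $V(x)-F(x)\psi(t)$, now with $\psi(t):=st/\nu_0-Ct^s$.

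Choose $\eta_l$ with $\psi(\eta_l)>0$. As $\ell\eta_u^s\le Cc_s^sm$, we again have $\sum_i\psi(\eta_i)>0$ for small $c_s$. Hence $h(s)<1$. $\square$

#### Proof of Proposition 2

All constants in this proof are absolute. For $r\ge r_0$ put $G_r:=\min\{rA,I\}$. This operator increases with $r$, and $G_{r_0}=G$.

*Step 1: single steps.* Let $N_k:=I-T_k$ and $W_k:=\frac32t_kA+\gamma_kG$. By (4),
$$\pm N_k\preceq W_k,\qquad -2N_k\preceq-t_kA+2\gamma_kG\preceq-\tfrac23W_k+3\gamma_kG.$$
The first relation implies
$$|\langle v,N_kw\rangle|\le W_k[v]^{1/2}W_k[w]^{1/2},\qquad\|N_ku\|^2\le\|W_k\|\,W_k[u].$$

Call step $k$ *regular* if $\gamma_k\le1/100$. In that case $\|W_k\|\le1/8$. For an irregular step, the bound
$$t_kA\preceq\max\{t_k/r_0,\ t_k\|A\|\}\,G\preceq(1+\gamma_k)G$$
gives $W_k\preceq C\gamma_kG$, and so $\|N_ku\|^2\le C\gamma_k^2G[u]$. By the triangle inequality, an irregular step satisfies
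$$G_r[T_ku]\le(1+C\gamma_k)^2G_r[u]\qquad\text{for all }r\ge r_0.\tag{8}$$
Expanding the square shows that steps of both kinds satisfy
$$\|T_ku\|^2\le\|u\|^2-\tfrac12t_kA[u]+C(\gamma_k+\gamma_k^2)G[u].\tag{9}$$

*Step 2: an energy bound on runs.* Let $u_k=T_ku_{k-1}$. A *run* is a set of consecutive regular steps $i+1,\dots,j$ with $\sum\gamma_k\le1$. Its duration is $\tau:=\sum_{k=i+1}^jt_k$. We claim that, for $r\ge\max\{r_0,\tau\}$,
$$G_r[u_j]+\sum_{k=i+1}^jt_kA[u_{k-1}]\le C_1G_r[u_i],\tag{10}$$
where we may take $C_1\ge1$.

Let $w$ be the projection of $u_i$ onto the eigenspaces of $A$ with eigenvalues at most $1/r$, and put $v_k:=u_k-w$. Then
$$G_r[u_i]=\|v_i\|^2+rA[w],\qquad v_k=v_{k-1}-N_k(v_{k-1}+w).$$
Writing $v=v_{k-1}$, Step 1 gives
$$\begin{aligned}\|v_k\|^2-\|v\|^2&=-2N_k[v]-2\langle v,N_kw\rangle+\|N_k(v+w)\|^2\\&\le-\tfrac23W_k[v]+3\gamma_k\|v\|^2+\tfrac16W_k[v]+6W_k[w]+\tfrac14\big(W_k[v]+W_k[w]\big)\\&\le-\tfrac14W_k[v]+3\gamma_k\|v\|^2+7W_k[w].\end{aligned}$$
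Moreover, $\sum_kW_k[w]\le(\frac32\tau+r_0)A[w]\le\frac52rA[w]$. The discrete Gronwall inequality yields
$$\|v_j\|^2+\sum_kt_kA[v_{k-1}]\le CG_r[u_i].$$
Since $G_r[u_j]\le2\|v_j\|^2+2rA[w]$ and $A[u_k]\le2A[v_k]+2A[w]$, claim (10) follows.

*Step 3: hole filling.* Fix a run and any $r\ge r_0$. For $i\le l\le j$, put
$$\tau_l:=\sum_{k=l+1}^jt_k,\qquad F_l:=G_r[u_j]+\sum_{k=l+1}^jt_kA[u_{k-1}].$$
Applying (10) to the steps $l+1,\dots,j$, with $r+\tau_l$ in place of $r$, gives
$$F_l\le C_1G_{r+\tau_l}[u_l]\le C_1(r+\tau_l)A[u_l].$$
For $l<j$, let $\xi:=t_{l+1}/(r+\tau_l)$. Then $\xi\le1/2$, because $t_{l+1}\le\min\{r,\tau_l\}$. With $\theta:=1/(2C_1)$, we get
$$F_{l+1}=F_l-t_{l+1}A[u_l]\le\Big(1-\frac{\xi}{C_1}\Big)F_l\le(1-\xi)^\theta F_l=\Big(\frac{r+\tau_{l+1}}{r+\tau_l}\Big)^\theta F_l.$$
Multiplying these inequalities, we obtain
$$r^{-\theta}G_r[u_j]\le C_1(r+\tau)^{-\theta}G_{r+\tau}[u_i].\tag{11}$$

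*Step 4: conclusion.* Suppose that $T_m\cdots T_1u_0=\mu u_0$ with $\mu\ge1$ and $u_0\ne0$. Extend the steps periodically, so that $u_{k+m}=\mu u_k\ne0$. Move the time origin to an index in $\{0,\dots,m-1\}$ that minimizes $A[u_k]$. Then $A[u_k]\ge A[u_0]>0$ for all $k\ge0$, and $S$ and $Q$ are unchanged.

For $k\le m$, split the steps $1,\dots,k$ greedily into runs and single irregular steps. Every run but the last either precedes an irregular step or has $\sum\gamma_l\ge0.99$. Each irregular step and each run of the latter kind contributes at least a fixed constant to $Q$. So there are at most $C(1+Q)$ runs.

Apply (8) and (11) backwards in time, starting from $r=r_0$. For some $r\le r_0+S\le2S$, this gives
$$G[u_k]\le e^{C(1+Q)}(r_0/r)^\theta G_r[u_0]\le2e^{C(1+Q)}(r_0/S)^\theta S\,A[u_0].$$
Finally, we sum (9) over one period and use $\sum_k\gamma_k\le e^Q$:
$$0\le\|u_m\|^2-\|u_0\|^2\le S\,A[u_0]\Big(-\tfrac12+e^{C(1+Q)}(r_0/S)^\theta\Big).$$
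The right-hand side is negative if $C_0$ is large enough, which is a contradiction. $\square$

#### Proof of Theorem 2

Put $t_k:=\eta_k/\Gamma$. We take $C_s\ge1$. Since $m/\log m\ge\sqrt m$, we have
$$\log\Gamma\ge\log C_s+\tfrac18\log m,\qquad m\Gamma^{-p}\le C_s^{-p}\log m.\tag{12}$$

For even $n$, consider the self-adjoint operator
$$T(t):=\mathbb E(I-tH)^{\otimes n}=I-tA+\sum_{j=2}^n(-t)^jB_j\tag{13}$$
on symmetric $n$-tensors. Here $A=A_n$, and $B_j\succeq0$ is the sum of $\mathbb EH^{\otimes j}$ over all choices of $j$ slots.

The operator $T(t)$ preserves the closed convex cone generated by the tensors $x^{\otimes n}$. This cone spans the space, and it is pointed because $n$ is even. By Lemma 6(a), the spectral radius of $T(t_m)\cdots T(t_1)$ is an eigenvalue. If the radius is below one, then $h^{(m)}(n)<1$, since $\|x\|^n$ is a linear function of $x^{\otimes n}$. It therefore suffices to exclude eigenvalues in $[1,\infty)$.

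*Proof of (ii).* We treat any even $n\le s$, rescaled as in Lemma 2. That lemma gives
$$B_j\preceq(C/L_j)A,\qquad\|A\|\le CL_p^{-1/p}\le C.\tag{14}$$
Let $R_k:=\sum_{j\ge2}(-t_k)^jB_j$. If $\max_kt_k$ is below a small constant, then $\pm R_k\preceq\frac12t_kA$ and $t_k\|A\|\le1$. In that case every $T(t_k)$ has norm below one and we are done. So assume $\max_kt_k\ge c$.

For $j\in\{2,3\}$ with $j\le n$, and for any $\epsilon>0$, we have
$$t^jB_j\preceq\epsilon tA+(C_\epsilon t^p/L_p)I\qquad\text{for all }t>0.\tag{15}$$
For $j=2$, this is Lemma 2(iii) applied to a large constant multiple of $t$. For $j=3$ we have $p=4$. Then (15) follows from (14) if $Ct^2\le\epsilon$, and otherwise from the bound $\|B_3\|\le C/L_4$ of Lemma 2(ii).

Set $r_0:=\max\{1,\sum_kt_k^2\}$, so that $t_k\le r_0$. Split $u=u'+u''$, where $u'$ is the projection onto the eigenspaces of $A$ with eigenvalues at most $1/r_0$. We have $B_j[u]\le2B_j[u']+2B_j[u'']$. Using (14) for $u'$ and (15) for $u''$, we get
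$$t^jB_j\preceq2\epsilon tA+C_\epsilon\Big(\frac{t^j}{L_jr_0}+\frac{t^p}{L_p}\Big)G,\qquad j\in\{2,3\},\ j\le n.$$
For $j\ge4$, the relation $A\preceq CG$ gives $t^jB_j\preceq C(t^j/L_j)G$. Also, $t\|A\|\le\frac1{16}+Ct^p/L_p$ by (14) and Young's inequality. Taking $\epsilon=1/8$, we see that (4) holds with
$$\gamma_k:=C\Big(\frac{t_k^p}{L_p}+\sum_{j=2}^{\min\{3,n\}}\frac{t_k^j}{L_jr_0}+\sum_{j=4}^n\frac{t_k^j}{L_j}\Big).$$

Now $\sum_kt_k^j/L_j=S_0\Gamma^{-j}$ and $r_0\ge S_0\Gamma^{-2}$. Therefore
$$Q\le\sum_k\gamma_k\le C(1+m\Gamma^{-p}),\qquad \frac S{r_0}=\Gamma\min\Big\{1,\sum_kt_k^2\Big\}\ge c\Gamma.$$
By (12), Proposition 2 applies once $C_s$ is large enough. This proves (ii).

*Proof of (i) for $s\ge2$.* Take $n=2$ and identify symmetric tensors with symmetric matrices. For $P\succeq0$, put
$$u:=P^{1/2}(x-t\Sigma x),\qquad v:=tP^{1/2}(H-\Sigma)x,\qquad\varsigma^2:=t^2\,\mathbb E\|P^{1/2}Hx\|^2.$$
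Then $\mathbb Ev=0$ and $\mathbb E\|v\|^2\le\varsigma^2$. By Lemmas 4 and 6(b),
$$\mathbb E\|u-v\|^s\le\|u\|^s+C\big(\|u\|^{s-2}\varsigma^2+\varsigma^s\big)\le\big(\mathbb E\|u-v\|^2+C'\varsigma^2\big)^{s/2}.$$
With $\widetilde T(t):=T(t)+C't^2B_2$, this reads
$$\mathbb E\big(P[x-tHx]\big)^{s/2}\le\big((\widetilde T(t)P)[x]\big)^{s/2}.$$
The operator $\widetilde T(t)$ is self-adjoint and preserves the positive semidefinite cone. Iterating gives
$$\mathbb E\|\Pi_{km}x\|^s\le\Big(\big((\widetilde T(t_1)\cdots\widetilde T(t_m))^kI\big)[x]\Big)^{s/2}.$$
Replacing $B_2$ by $(1+C')B_2$ changes only the constants in (14) and (15). The proof of (ii) therefore shows that $\widetilde T(t_m)\cdots\widetilde T(t_1)$, and hence its adjoint, has spectral radius below one. Thus $h^{(m)}(s)<1$.

*Proof of (i) for $s<2$.* Rescale as in Lemma 3, take $n=2$, and let $t_{\max}:=\max_kt_k$. We have $\|A\|\le4$ and $B_2\preceq CA$. As before, we may assume $t_{\max}\ge c$.

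With $r_0:=\max\{1,t_{\max}\}$ we have $A\preceq4G$, so (4) holds with $\gamma_k:=Ct_k^2$. Lemma 3(i) gives
$$Q\le C\sum_kt_k^s\le Cm\Gamma^{-s},\qquad\frac S{r_0}=\frac{S_0}{\Gamma r_0}\ge\frac{c\,t_{\max}^s\Gamma^{s-1}}{r_0}\ge c\Gamma^{s-1}.$$
By (12), Proposition 2 applies for large $C_s$, and $h^{(m)}(2)<1$.

*Proof of (iii).* By Lemma 3(i), $t_k\le(Cm)^{1/s}/\Gamma<1$ for large $C_s$. Now apply Lemma 3(ii). $\square$

### B.2 Proofs of Results in Section 4

#### Proof of Proposition 3

The mean of the cycle is $\hat\eta$. Its second moment $M_2:=\frac1m\sum_i\eta_i^2$ is a trapezoidal sum of a convex function. Hence $M_2\ge\hat\eta^2(1+\varrho^2/3)$, with equality in the limit $K\to\infty$.

(i) We may assume $s\ge4$. Since $\Gamma<\Gamma_\varrho$, we can rescale so that
$$\hat\eta(1+\varrho^2/3)<2<\hat\eta(1+\varrho)/\Gamma.$$
All stepsizes are then at most $4$. Use model (3) with $\delta=1/(4m)$.

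Let $\|x\|=1$, $\mathcal R=\Sigma[x]\le1/\nu$ and $t\le4$. Write $\|x-tHx\|^2=1+\zeta$, where $\zeta=-2tH[x]+t^2\|Hx\|^2$. By (7) and Lemma 6(b), $\mathbb E(\zeta^2+|\zeta|^{s/2})\le C\mathcal R^2$. Lemma 4 with exponent $s/2$ gives
$$\frac1m\sum_i\mathbb E\|x-\eta_iHx\|^s\le1-\frac s2\mathcal R\Big(2\hat\eta-(1+\delta+4/\nu)M_2-C/\nu\Big).$$
The bracket is positive for a large fixed $\nu$ and all large $K$. Hence $\alpha(\eta)>s$.

For some fixed $\kappa>0$, a fixed positive fraction of the entries of $\eta/\Gamma$ are consecutive and at least $2+\kappa$. Taking also $\nu\ge\nu_0$, Proposition 1 gives divergence for all large $K$.

(ii) Use (13) with $n=2$, and let $\bar T:=\frac1m\sum_iT(\eta_i)=I-\hat\eta A+M_2B_2$. By self-adjointness, $\|\bar T\|^k=\|\bar T^k\|\le\mathbb E\|\Pi_k\|^2$ under i.i.d. sampling. So $\|\bar T\|\le h(2)<1$, and $M_2B_2\prec\hat\eta A$.

It follows that $T(t)\prec I$ for $0<t\le M_2/\hat\eta$. By Lemma 6(a), $\|T(t)\|$ is an eigenvalue, so $\|T(t)\|<1$ in this range. Every entry of $\eta/\Gamma$ lies in this range when $\Gamma\ge\Gamma_\varrho$. $\square$

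#### Proof of Corollary 2

We may assume $s>1$. Take the data of Proposition 3(i) with $\Gamma=1$, and let $g(\Gamma)$ be the value of $h^{(m)}(\beta)$ for the cycle $\eta/\Gamma$. Then $g(1)>1$, and $g(\Gamma)<1$ for large $\Gamma$ by Theorem 2.

We show that $g$ is continuous. By (5), for $x\ne0$ and $t>0$, the vector $x-tHx$ has a nonsingular covariance. Let $t$ range over a compact subset of $(0,\infty)$. By compactness there is $c'>0$, depending on the problem, such that for all matrices $M$ and vectors $x$,
$$\mathbb E\|M(x-tHx)\|^\beta\ge c'\|M\|^\beta\|x\|^\beta.$$
Put $f_k:=\mathbb E\|\Pi_{km}\|^\beta$. Then $f_{k+l}\le f_kf_l$. Applying the last display to the $m$ steps of an intermediate cycle gives $f_{k+l+1}\ge(c')^mf_kf_l$. By Fekete's lemma,
$$g=\inf_kf_k^{1/k}=\sup_k\big((c')^mf_k\big)^{1/(k+1)}.$$
Each $f_k$ is continuous in $\Gamma$, so $g$ is both upper and lower semicontinuous. Hence $g(\Gamma_1)=1$ for some $\Gamma_1>1$.

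The matrix $\Pi_m$ is almost surely invertible, and its support contains every invertible matrix $I-aa^T$. These matrices are proximal when $\|a\|^2>2$. For $x\ne0$, the vectors $(I-aa^T)x$ fill a set with nonempty interior, so no finite union of proper nonzero subspaces is invariant. By Lemma 6(c), $\log h^{(m)}$ is strictly convex. Hence $\alpha^{(m)}(\eta/\Gamma_1)=\beta$.

Finally, $\alpha(\eta/\Gamma_1)>s$ by Lemma 5, because the function $V_s$ in (16) below is convex. Rescaling restores the given grid. $\square$

#### Proof of Proposition 4

Let $T_i:=T(\eta_i)$ as in (13), and $\bar T:=(T_1+T_2)/2$. As above, $\|\bar T\|\le h(n)<1$. Let $\mu^2$ be the spectral radius of $T_2T_1$, where we may assume $\mu>0$. By Lemma 6(a), there are nonzero $u,v$ with $T_1u=\mu v$ and $T_2v=\mu u$. Then
$$\mu(\|u\|^2+\|v\|^2)=2\langle u,\bar Tv\rangle\le\|\bar T\|(\|u\|^2+\|v\|^2).$$
Thus $\mu<1$ and $h^{(m)}(n)<1$. $\square$

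### B.3 Proofs of Results in Section A

#### Proof of Lemma 1

Write the residuals $a_i^Tx-y_i$ of the batch as $\sqrt{\mathcal R}\,g_i$, and the components of the $a_i$ along $z$ as $\sqrt\lambda\,g_i'$. If $z=0$, use any direction in its block. The variables $g_i,g_i'$ are standard normal, with $\mathbb Eg_ig_i'=\sqrt{\lambda/\mathcal R}\,\|z\|$. The other $\nu b$ components of $a_i$ in this block are independent of them. Therefore
$$\|z'\|^2=\big(\|z\|-t\sqrt{\lambda\mathcal R}\,W\big)^2+t^2\lambda\nu\mathcal R\,U,\qquad W:=\frac1b\sum_ig_ig_i',\quad U:=\frac{\sum_ig_i^2}b\cdot\frac Y{\nu b},$$
where $Y\sim\chi^2_{\nu b}$ is independent of $(g_i,g_i')_i$. By Jensen's inequality, $\mathbb EU^{-1/4}\le(\mathbb E|g_1|^{-1/2})^2<\infty$. This proves (i).

For (ii), let $\vartheta:=\sqrt{\omega/\nu}$ and
$$Z:=\|z'\|^2/\|z\|^2=(1-\vartheta W)^2+\omega U.$$
We have $\mathbb EU=1$ and $\vartheta\,\mathbb EW=t\lambda$. The positive moments of $|W|$ and $U$ are bounded uniformly in $b$ and $\nu$.

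Let $J:=\sum_i(g_i')^2/Y$. Then $\mathbb EJ^2\le C/\nu^2$ for $\nu\ge8$, and $\vartheta^2W^2\le\omega UJ$. Applying Cauchy–Schwarz to $1=(1-\vartheta W)+\vartheta W$ gives
$$1\le\big((1-\vartheta W)^2+\omega U/2\big)(1+2J).$$
Hence $Z^{-1}\le(1+2J)/(1+\omega U/2)$.

For $\omega\le1$, we have $(\mathbb E(Z-1)^4)^{1/2}\le C(\omega/\nu+\omega^2)$. The identity $Z^{-1}=1-(Z-1)+(Z-1)^2/Z$ and Cauchy–Schwarz then give
$$\mathbb EZ^{-1}\le1+2t\lambda-\omega+C(\omega/\nu+\omega^2).$$
This proves (ii) when $\nu$ is large and $\omega$ is at most a small constant $\omega_0=\omega_0(\epsilon)$.

For $\omega>\omega_0$, we use $\mathbb P(U\ge1/2)\ge c$, which follows from the Paley–Zygmund inequality. It gives
$$\mathbb EZ^{-1}\le\mathbb E(1+\omega_0U/2)^{-1}+2\,\mathbb EJ\le1-c\omega_0+C/\nu,$$
and (ii) follows for large $\nu$. $\square$

#### Proof of Lemma 2

We begin with a construction that is valid for every real $j>1$ with $h(j)<1$. With $\Pi_k$ formed from i.i.d. stepsizes, write $\mathbf E\,f(\Pi,H):=\sum_{k\ge0}\mathbb Ef(\Pi_k,H)$. The function $V_j(x):=\mathbf E\|\Pi x\|^j$ is finite, convex and $j$-homogeneous, and it satisfies
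$$\frac1m\sum_i\mathbb EV_j(x-\eta_iHx)=V_j(x)-\|x\|^j.\tag{16}$$
With $\Delta_j$ as in Lemma 4, define
$$\phi(x):=j\,\mathbf E\big[\|\Pi x\|^{j-2}\langle\Pi x,\Pi Hx\rangle\big],\qquad D(x,t):=\mathbf E\,\Delta_j(\Pi x,t\Pi Hx).$$
The definitions and (16) give
$$\mathbb EV_j(x-tHx)=V_j(x)-t\phi(x)+D(x,t),\qquad\sum_iD(x,\eta_i)\le S_0\phi(x).\tag{17}$$

We now prove the lemma. The bound $S_0\le m$ is Cauchy–Schwarz, and $L_j\ge1$ is Jensen's inequality for the weights $\eta_i/S_0$. For real $j\in[2,s]$, put
$$U(x):=\mathbf E\big[\|\Pi x\|^{j-2}\|\Pi Hx\|^2\big],\qquad Y(x):=\mathbb EV_j(Hx).$$
By Lemma 4, $D(x,t)$ is comparable to $t^2U(x)+t^jY(x)$. So (17) and Hölder's inequality give
$$U+L_jY\le C_2\phi,\qquad\phi\le jV_j^{1-1/j}Y^{1/j},\qquad U\le V_j^{1-2/j}Y^{2/j},\tag{18}$$
where $C_2$ depends only on $j$.

(i) As $\epsilon\downarrow0$ with the problem fixed, (18) and Lemma 4 give, uniformly in $x$,
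$$V_j(x-\epsilon\Sigma x)+\epsilon\frac{L_j}{C_2}\mathbb EV_j(Hx)\le(1+O(\epsilon^2))V_j(x).$$
Apply Lemma 5 to the sum of the point mass at $I-\epsilon\Sigma$ and $\epsilon L_j/C_2$ times the law of $H$. This yields
$$(I-\epsilon\Sigma)^{\otimes j}+\epsilon\frac{L_j}{C_2}\mathbb EH^{\otimes j}\preceq(1+O(\epsilon^2))I.$$
Comparing the terms of first order in $\epsilon$ proves (i).

(ii) Use (18) with exponent $p$, and normalize $V_p(x)=1$. Then $L_pY\le CY^{1/p}$, so $Y\le CL_p^{-p/(p-1)}$. Now apply Lemma 5 to the law of $H$.

(iii) Keep this normalization. By (17) and (18),
$$\mathbb EV_p(x-tHx)\le1-ct(U+L_pY)+C(t^2U+t^pY).$$
Since $L_pY\le C$, we have $t^pY\le Ct^p/L_p$. If $t$ is below a small constant, the term $Ct^2U$ is absorbed by $-ctU$. Otherwise,
$$t^2U\le(t^p/L_p)^{2/p}(L_pY)^{2/p}\le C(t^p/L_p)^{2/p}(tL_pY)^{1-2/p}.$$
The last step uses $L_pY\le C$ and $2/p\ge1-2/p$, which is where $p\le4$ is needed. By Young's inequality, $Ct^2U\le ctL_pY+C't^p/L_p$.

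In both cases, $\mathbb EV_p(x-tHx)\le(1+Ct^p/L_p)V_p(x)$. Lemma 5 gives $\mathbb E(I-tH)^{\otimes2}\preceq(1+Ct^p/L_p)I$, which is (iii). $\square$

#### Proof of Lemma 3

We use (16) and (17) with $j=s$. For $x\ne0$ and $t\ge1$, Lemma 4 gives $D(x,t)\ge ct^sD(x,1)>0$.

Consider the set of $t>0$ such that $\mathbb EV_s(x-tHx)<V_s(x)$ for all $x\ne0$. It is bounded by the preceding inequality and open by compactness. By convexity and (16), it is an interval $(0,t_0)$ containing $S_0/m$. Rescale so that $t_0=1$. Then $S_0\le m$. Each step with $t<1$ contracts the expectation of $V_s$ by a factor below one, so Lemma 5 gives (ii).

At $t=1$ we have $\mathbb EV_s(x-Hx)\le V_s(x)$ for all $x$, with equality at some $x\ne0$. At that point $D(x,1)=\phi(x)>0$, and (17) gives $c\sum_{i:\eta_i\ge1}\eta_i^s\le S_0$. Since also $\sum_{i:\eta_i<1}\eta_i^s\le S_0$, part (i) follows.

For (iii), Lemma 5 shows that $\|I-\Sigma\|\le1$, and that the $s$-th moments stay bounded under the constant stepsize $1$. Hence some unit vector $x$ satisfies $\mathbb E\|x-Hx\|^s\le1$, since otherwise these moments would grow exponentially.

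For this $x$, put $\mathcal R:=\Sigma[x]\le2$, and let $\tau:=\operatorname{tr}\Sigma/b$. By (5), Lemma 6(b) and the Paley–Zygmund inequality, $\|Hx\|^2\ge\tau\mathcal R/2$ with probability at least $c$. Lemma 4 then gives
$$s\mathcal R\ge\mathbb E\Delta_s(x,Hx)\ge c\min\{\tau\mathcal R,(\tau\mathcal R)^{s/2}\}.$$
Thus $\tau\le C$, and (5) yields $\mathbb EH^2\preceq C\Sigma$. Finally, $H\otimes H\preceq\frac12(H^2\otimes I+I\otimes H^2)$, which proves (iii). $\square$

## C Supporting Lemmas

**Lemma 4.** *For $s>1$, let $\Delta_s(u,v):=\|u-v\|^s-\|u\|^s+s\|u\|^{s-2}\langle u,v\rangle$, where the last term is zero at $u=0$. Then $\Delta_s(u,v)$ is comparable to $(\|u\|+\|v\|)^{s-2}\|v\|^2$, with constants depending only on $s$. In particular:*

- *for $s\ge2$, it is comparable to $\|u\|^{s-2}\|v\|^2+\|v\|^s$;*
- *for $s\le2$, it is at most $C\|v\|^s$, and $\Delta_s(u,tv)\ge ct^s\Delta_s(u,v)$ for $t\ge1$.*

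**Proof.** The Hessian of $\|\cdot\|^s$ at $w\ne0$ is comparable to $\|w\|^{s-2}I$. By Taylor's formula, $\Delta_s(u,v)$ is comparable to $\|v\|^2\int_0^1(1-r)\|u-rv\|^{s-2}dr$. The integral is comparable to $(\|u\|+\|v\|)^{s-2}$, because $\big|\|u\|-r\|v\|\big|\le\|u-rv\|\le\|u\|+\|v\|$ and $s-2>-1$. $\square$

**Lemma 5.** *Let $V$ be continuous, $s$-homogeneous and positive away from the origin. Let $\mu$ be a finite measure on matrices such that $\int V(Mx)\,\mu(dM)\le\rho V(x)$ for all $x$. Then*
$$\int\|M_k\cdots M_1\|^s\,d\mu^{\otimes k}=O(\rho^k)\qquad\text{as }k\to\infty.$$
*Suppose also that $\mu$ is carried by symmetric matrices and that $j\le s$ is a positive integer. If $j=s$, or if $\mu$ is a probability measure, then $\|\int M^{\otimes j}d\mu\|\le\rho^{j/s}$.*

**Proof.** For the first claim, iterate the hypothesis on the vectors of a basis and use that $V$ is comparable to $\|\cdot\|^s$. For the second, self-adjointness gives
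$$\Big\|\int M^{\otimes j}d\mu\Big\|^k=\Big\|\Big(\int M^{\otimes j}d\mu\Big)^k\Big\|\le\int\|M_k\cdots M_1\|^j\,d\mu^{\otimes k}.$$
Apply Jensen's inequality if $j<s$, take $k$-th roots, and let $k\to\infty$. $\square$

**Lemma 6** (known results).

*(a) (Berman & Plemmons, 1994, Ch. 1.) If a linear map of a finite-dimensional real space preserves a closed, convex, pointed cone with nonempty interior, then its spectral radius is an eigenvalue.*

*(b) (Janson, 1997, Ch. 5.) If $F$ is a polynomial of degree at most four in jointly Gaussian variables and $r\ge1$, then $(\mathbb E|F|^r)^{1/r}\le C_r\mathbb E|F|$, where $C_r$ depends only on $r$.*

*(c) (Guivarc'h & Le Page, 2016, Sec. 2.) Let $M_k$ be i.i.d. in $GL(d,\mathbb R)$, $d\ge2$, with all moments of $\|M_1\|$ finite. Suppose that the semigroup generated by their support preserves no finite union of proper nonzero subspaces. Suppose also that it contains a proximal matrix, that is, one with a simple eigenvalue of strictly largest modulus. Then $s\mapsto\lim_kk^{-1}\log\mathbb E\|M_k\cdots M_1\|^s$ is strictly convex on $[0,\infty)$.*
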